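# Low-rank Panel Quantile Regression: Oracle Inference with Tail Quantiles and Weak Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study panel quantile regressions whose intercept and slopes vary over individuals and time and form low-rank matrices. We construct estimators of the loadings, factors and entries of all these matrices that have the same linear expansions as infeasible regressions on the true factors and loadings. This yields feasible normal confidence intervals for the entries under strong mixing. The quantile index $\tau$, the probability $\kappa$ of observing a cell and the strength $s$ of the weakest factor may all tend to zero. The only rate condition is that $(N\wedge T)\tau\kappa s^2$ exceed a power of $\log(NT)$, and a lower bound for $N=T$ shows that it is sharp up to the logarithm. Earlier theory covered only the slopes, at a fixed quantile and with pervasive factors. It also required a factor model and an orthogonality condition for the regressors, both of which we remove.

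**Key words:** Intermediate quantiles, low rank, panel quantile regression, strong mixing, weak factors.

## 1 Introduction

Panel quantile regression is most useful when effects differ across the distribution of the outcome, and the quantiles of greatest interest often lie in the tails. Wang, Su and Zhang (2022), henceforth WSZ, let effects differ across individuals and time as well, by treating the intercept and each slope as an $N\times T$ matrix of low rank. Their main results, Theorem 3.3 and Proposition 3.4, give normal limits for the factors, loadings and entries of the slope matrices.

Those results fix the quantile index and require pervasive factors. They also need a factor model for the regressors, whose idiosyncratic part must be orthogonal to the error density. This last condition forces the slopes to have zero derivative in the quantile index (Remark 3). Pervasiveness is also restrictive, because location factors become weak in a heavy tail (Example 2). Two questions follow. Can one make inference on all coefficients without these conditions? How far into the tail, and down to what factor strength, is normal inference possible?

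For the first question, we remove the regularization bias by gradient steps on fresh groups of individuals, so that no model for the regressors is needed. The final estimators have the linear expansions of an oracle that knows the factors when it estimates a loading, and the loadings when it estimates a factor. The result includes the intercept, which WSZ leave open, and hence the conditional quantile itself. It also removes the factor of three that their sample splitting adds to the cross-sectional part of the variance.

For the second question, let $n=N\wedge T$. Normal inference on the entries holds as soon as $n\tau\kappa s^2$ exceeds a power of $\log(NT)$. When $N=T$ and $n\tau\kappa s^2=1$, no procedure gives uniformly valid normal inference at the oracle rate.

Our work draws on three strands of literature. The first concerns quantile models with latent structure. Feng (2019) and Belloni et al. (2023) give Frobenius-norm rates for nuclear norm regularization (NNR). Ando and Bai (2020) and Chen, Dolado and Gonzalo (2021) give distribution theory with pervasive factors. Chen and Feng (2026) allow a factor to be weak at one quantile if it is strong at others. Liu (2026) treats pervasive factors under serial and cross-sectional dependence; we do not cover the latter. Chiang et al. (2026) study a common slope with two-way effects. All of these keep the quantile index away from zero, and none has low-rank slopes. Chernozhukov (2005) treats tail quantiles with finitely many parameters, and Hu and Hou (2025) estimate a tail factor model without regressors.

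The second strand is least squares inference for low-rank matrices. Chernozhukov et al. (2026) introduced the low-rank slope model and the partialling-out method that WSZ adapt. Chen et al. (2019) obtain entrywise inference in matrix completion at nearly optimal sampling rates and noise levels. Bai and Ng (2023) and Fan, Yan and Zheng (2024) treat principal components with weak factors. These arguments use the quadratic loss.

The third strand supplies our tools. NNR followed by row and column regressions on separate individuals comes from Chernozhukov et al. (2026) and WSZ. Fresh samples at each iteration and clipping of the initial factors follow Jain, Netrapalli and Sanghavi (2013). Our gradient step is close to that of He, Balzano and Szlam (2012). We also use blocking as in Yu (1994), and leave-one-out reasoning as in Chen et al. (2019) and Franguridi, Gafarov and Wüthrich (2020).

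Leave-one-out reasoning needs a new ingredient here. Under strong mixing, an observation need not be nearly independent of its distant past and distant future taken jointly. We show that a row regression can be reproduced by exchanging a few rounded messages between the past and the future. The rectangle property of communication protocols (Kushilevitz and Nisan, 1997) then gives the required independence.

Section 2 presents the model and the algorithm, Section 3 the asymptotic theory, and Section 4 the lower bound. Section 5 concludes. The proofs are in the Appendix.

*Notation.* $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$, $\|\cdot\|_{\max}$ are the operator, Frobenius, nuclear and maximum norms. $P_W$ projects on the columns of $W$, and $P_W^\perp=I-P_W$. A number $\Lambda\ge\log(NT)$ bounds the constants in our assumptions. If these constants are fixed, one may take $\Lambda=\log(NT)$.

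The absolute constants $c_1,c_2,c_0$ below are chosen sufficiently large, in this order. We write $a\lesssim b$ or $a=\tilde O(b)$ if the norm of $a$ is at most $\Lambda^Cb$, where $C$ is absolute and does not depend on $c_0$. An event holds with overwhelming probability (w.o.p.) if it fails with probability $O((NT)^{-d})$ for every $d$, uniformly over the models and indices considered.

## 2 Model and Estimation

### 2.1 Model

Let $x_{it}=(X_{0,it},\dots,X_{p,it})'$, with $X_{0,it}=1$ in observed cells. A missing cell is coded as $x_{it}=0$, $Y_{it}=0$. The model is

$$\mathscr Q_\tau(Y_{it}\mid x_{it},\mathscr D)=x_{it}'\theta_{it},\qquad \theta_{it}=(\Theta_{0,it},\dots,\Theta_{p,it})',\tag{2.1}$$

where the $\sigma$-field $\mathscr D$ contains the coefficients and any common shocks. All probabilities are conditional on $\mathscr D$. Put $\epsilon_{it}=Y_{it}-x_{it}'\theta_{it}$. We take $\tau\le1/2$; for upper quantiles, replace $Y$ by $-Y$.

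Let $\Theta_j$ have rank $K_j\ge0$, put $K=\sum_jK_j$, and write

$$\Theta_j=U_j\Sigma_jV_j',\qquad U_j'U_j=NI,\quad V_j'V_j=TI,$$

with $\Sigma_j$ diagonal. Operations on collections such as $V=(V_j)$ are performed separately for each $j$, and $\Sigma=\mathrm{diag}(\Sigma_j)$.

The vector $v_t\in\mathbb R^K$ stacks the $t$-th rows $v_{t,j}$ of the $V_j$. The sans-serif letter $\mathsf V_t$ denotes the $(p+1)\times K$ block-diagonal matrix with blocks $v_{t,j}'$. The same convention applies to other letters, so

$$\theta_{it}=\mathsf V_t\Sigma u_i=\mathsf U_i\Sigma v_t .$$

For collections $D,F$ of $T\times K_j$ matrices with stacked rows $D_t,F_t$, let $\langle D,F\rangle=T^{-1}\sum_tD_t'F_t$, $\|D\|_2^2=\langle D,D\rangle$ and $\|D\|_\infty=\max_t|D_t|$. A *basis* is a collection $W$ with $W_j'W_j=TI$ for every $j$.

Let $\kappa\in(0,1]$ be the order of the observation probability. Let $s\in(0,1]$ be a lower bound on the diagonal of $\Sigma$. Define

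$$\pi=\tau\kappa,\qquad \eta_N=(\pi N)^{-1/2},\qquad\eta_T=(\pi T)^{-1/2},\qquad\eta=\eta_N\vee\eta_T .$$

We measure $Y$ in units in which its density at the quantile is of order $\tau$. We also use a *ceiling* $\bar y\le\infty$. It lies above all the conditional quantiles and has probability of order $\tau$ below it. Our loss is the convex function

$$\rho(Y,y)=\tau(Y-y)+(y-Y)^+\,\mathbf 1\{Y\le\bar y\},$$

which equals the check loss whenever $y\le\bar y$.

**Example 1.** If $\tau$ is fixed, take $\bar y=\infty$. The setting of WSZ has, in addition, $\kappa=1$ and $s\asymp1$.

**Example 2.** Let $Y_{it}=x_{it}'\mu_{it}+(x_{it}'\sigma_{it})\varepsilon_{it}$ in a complete panel. Here $\varepsilon_{it}$ is Student $t_a$ and independent of $x_{it}$, the vectors $x_{it},\mu_{it},\sigma_{it}$ are bounded, and $x_{it}'\sigma_{it}$ is bounded away from zero. Let $\tau\le1/\log(NT)$, and let $z_\tau\asymp-\tau^{-1/a}$ be the $\tau$-quantile of $\varepsilon_{it}$.

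In any unit $b\asymp|z_\tau|$ we have $\theta_{it}=(\mu_{it}+z_\tau\sigma_{it})/b$, and $\bar y=-1/\log\log(NT)$ is a ceiling. Suppose that, for each $j$, the location and scale coefficients have bounded factors and loadings with well-conditioned joint Gram matrices. Then $s\asymp\tau^{1/a}\to0$.

### 2.2 Estimation Algorithm

Set $m=\lceil4\Lambda^3\rceil$ and $\nu=\Lambda^{c_1}\sqrt{\pi(N+T)}$. Partition the individuals at random into $2(m+2)$ folds whose sizes differ by at most one. The first $m+2$ folds form the half $J_1$, and the others form $J_2$. Steps 1 and 2 are run separately in each half, whose folds we call $I_*,I_0,\dots,I_m$.

For a basis $W$, the row regression is

$$\dot u_i(W)\in\arg\min_u\sum_t\rho(Y_{it},x_{it}'\mathsf W_tu).$$

Minimizers and bases are selected by any fixed measurable rule, with a fixed default if none exists.

**Step 1: Nuclear Norm Regularization.** Compute

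$$\tilde\Theta\in\arg\min_{\max_j\|\Theta_j\|_{\max}\le\Lambda}\ \sum_{i\in I_*}\sum_t\rho(Y_{it},x_{it}'\theta_{it})+\nu\sum_j\|\Theta_j\|_* .$$

Scale the $K_j$ leading right singular vectors of $\tilde\Theta_j$ to length $\sqrt T$ and clip their entries to $[-\Lambda,\Lambda]$. Let $\tilde V$ be a basis of their span.

**Step 2: Refinement and Debiasing.**

*Step 2.1.* Compute $\dot u_i=\dot u_i(\tilde V)$ for $i\in I_0$. For each $t$, let $\dot v_t$ minimize $\sum_{i\in I_0}\rho(Y_{it},x_{it}'\dot{\mathsf U}_iv)$. Let $\dot V^0$ be a basis of the span of the collection with rows $\dot v_t$.

*Step 2.2.* For $k=1,\dots,m$, compute $\dot u_i=\dot u_i(\dot V^{k-1})$ for $i\in I_k$, with fitted values $\dot y_{it}$. Let $\dot U_j$ have rows $\dot u_{i,j}'$, and let $G_j$ have entries $\pi^{-1}X_{j,it}(\tau-\mathbf 1\{Y_{it}\le\dot y_{it}\wedge\bar y\})$. Let $\dot V^k_j$ be a basis of the span of

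$$\dot V_j^{k-1}+\frac1{2\Lambda}G_j'\dot U_j(\dot U_j'\dot U_j)^{-1}.\tag{2.2}$$

**Step 3: Final Regressions.** For $a=1,2$, let $W^{(a)}$ be the basis $\dot V^m$ computed from the half other than $J_a$. Put

$$\hat u_i=\dot u_i(W^{(1)})\quad(i\in J_1),\qquad \hat u_i=T^{-1}W^{(1)\prime}W^{(2)}\,\dot u_i(W^{(2)})\quad(i\in J_2),$$

$$\hat v_t\in\arg\min_v\sum_{i=1}^N\rho(Y_{it},x_{it}'\hat{\mathsf U}_iv),\qquad\hat\theta_{it}=\hat{\mathsf U}_i\hat v_t .$$

Every optimization above is convex. The splitting costs nothing to first order, because each final regression uses a whole row or a whole column.

The ceiling is needed because $\tilde V$ is accurate only on average. Without it, a few poorly fitted periods could outweigh the roughly $\pi T$ tail observations in a row.

### 2.3 Rank Estimation

In Step 1, replace $K_j$ by $\hat K_j$, the number of singular values of $\tilde\Theta_j/\sqrt{|I_*|T}$ that exceed $\Lambda^{c_2}\eta$. By Theorem 3.1(ii), all results hold with these estimated ranks.

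## 3 Asymptotic Theory

### 3.1 First Stage Estimator

**Assumption 1.** The series $\{(x_{it},Y_{it})\}_t$ are independent across $i$. Each is strongly mixing with coefficients $\alpha(\ell)\le\Lambda e^{-\ell/\Lambda}$.

**Assumption 2.** For all $i$ and $t$:

(i) $|x_{it}|\le\Lambda$ and $\mathbb P(x_{it}\ne0)\le\Lambda\kappa$.

(ii) On $\{x_{it}\neq0\}$, we have $x_{it}'\theta_{it}+1/\Lambda\le\bar y$ and $\mathbb P(Y_{it}\le\bar y\mid x_{it})\le\Lambda\tau$. Given such an $x_{it}$, the outcome has a density $f_{it}\le\Lambda\tau$ on $(-\infty,\bar y]$, and

$$|f_{it}(x_{it}'\theta_{it}+z)-f_{it}(x_{it}'\theta_{it})|\le\Lambda\tau|z|\quad\text{for }|z|\le1/\Lambda .$$

(iii) The eigenvalues of $H_{it}=\pi^{-1}\mathbb E[f_{it}(x_{it}'\theta_{it})x_{it}x_{it}']$ lie in $[1/\Lambda,\Lambda]$.

(iv) $|\mathbb E[x_{it}(\tau-\mathbf 1\{\epsilon_{it}\le0\})]|\le\pi\zeta$.

**Assumption 3.** The numbers $p+1$, $K$, $\|\Theta_j\|_{\max}$, $|u_i|$ and $|v_t|$ are at most $\Lambda$.

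**Assumption 4.** $r:=\eta^2/s+\zeta\le\Lambda^{-c_0}\eta$.

We use (2.1) only through Assumption 2(iv), which it implies with $\zeta=0$. This restriction is contemporaneous, so the regressors may be predetermined. When $\zeta=0$, Assumption 4 reads

$$n\tau\kappa s^2\ge\Lambda^{2c_0}.\tag{3.1}$$

A positive $\zeta$ lets us leave very weak factors out of $\Theta$. In Example 2, (3.1) holds when $n\tau^{1+2/a}$ exceeds a power of $\Lambda$. If instead $n\tau^{1+2/a}$ is below a sufficiently negative power of $\Lambda$, we may drop $\mu_{it}$ and take $s\asymp1$ and $\zeta\lesssim\tau^{1/a}$. The theory then applies down to $\tau=\Lambda^C/n$.

The conditions of WSZ imply Assumptions 1–4 with $\Lambda=n^{o(1)}$, provided the eigenvalues of $\mathbb E[x_{it}x_{it}']$ are bounded away from zero. This primitive condition replaces their restricted strong convexity assumption.

We measure the error of a basis $W$ by

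$$D(W)=P_W^\perp V\Sigma .$$

**Theorem 3.1.** *Under Assumptions 1–4, w.o.p.:*

*(i) $\sum_{i\in I_*}\sum_t|\tilde\theta_{it}-\theta_{it}|^2\lesssim NT\eta^2$;*

*(ii) $\hat K_j=K_j$ for all $j$;*

*(iii) $\|D(\tilde V)\|_2\lesssim\eta$ and $\|\tilde V\|_\infty\lesssim1$.*

### 3.2 Second Stage Estimator

**Theorem 3.2.** *Under Assumptions 1–4:*

*(i) $\max_{0\le k\le m}\|D(\dot V^k)\|_\infty\lesssim\eta$ w.o.p.;*

*(ii) for each nonrandom $F$ with $\|F\|_\infty\le1$, $|\langle F,D(\dot V^m)\rangle|\lesssim r$ w.o.p.*

**Remark 1.** Statement (ii) is the debiasing property. The error in each period is of order $\eta$, but every fixed weighted average of the errors is of the smaller order $r$. No orthogonality condition on the regressors is therefore needed.

### 3.3 Third Stage Estimator

Let $g_{it}$ be $\pi^{-1}x_{it}(\tau-\mathbf 1\{\epsilon_{it}\le0\})$ minus its mean. Define

$$A_i=\frac1T\sum_t\mathsf V_t'H_{it}\mathsf V_t,\qquad \beta_i^*=A_i^{-1}\frac1T\sum_t\mathsf V_t'g_{it},$$

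$$B_t=\frac1N\sum_i\mathsf U_i'H_{it}\mathsf U_i,\qquad \gamma_t^*=B_t^{-1}\frac1N\sum_i\mathsf U_i'g_{it}.$$

These are the linear terms of the oracle row and column regressions. The next two theorems are our main results.

**Theorem 3.3.** *Under Assumptions 1–4, there is a block-diagonal matrix $Q$ such that, w.o.p., $Q'Q=I+\tilde O(\eta^2/s^2)$ and, for all $i$ and $t$:*

*(i) $Q^{-1}\hat u_i-\Sigma u_i=\beta_i^*+\tilde O(\eta_T\eta^{1/2}+r)$;*

*(ii) $\Sigma(Q'\hat v_t-v_t)=\gamma_t^*+\tilde O(\eta_N\eta^{1/2}+r)$;*

*(iii) $\hat\theta_{it}-\theta_{it}=\mathsf V_t\beta_i^*+\mathsf U_i\gamma_t^*+\tilde O(\eta^{3/2}+r)$.*

The oracle variance of an entry is

$$\Xi_{it}=\mathsf V_t\mathrm{Var}(\beta_i^*)\mathsf V_t'+\mathsf U_i\mathrm{Var}(\gamma_t^*)\mathsf U_i'.$$

We estimate it with the kernel method of Powell (1991) and a truncated long-run variance. Let $\hat\epsilon_{it}=Y_{it}-x_{it}'\hat\theta_{it}$, $h=\eta^{1/2}$, and

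$$\hat g_{it}=\pi^{-1}x_{it}(\tau-\mathbf 1\{\hat\epsilon_{it}\le0\}),\qquad \hat H_{it}=\frac{x_{it}x_{it}'\mathbf 1\{|\hat\epsilon_{it}|\le h\}}{2h\pi}.$$

Define $\hat A_i$ and $\hat B_t$ by substituting $\hat u,\hat v,\hat H$ in $A_i$ and $B_t$. Put

$$\hat\Omega_i=\frac1{T^2}\sum_{|t-k|\le\lceil\Lambda^3\rceil}\hat{\mathsf V}_t'\hat g_{it}\hat g_{ik}'\hat{\mathsf V}_k,\qquad \hat\Upsilon_t=\frac1{N^2}\sum_i\hat{\mathsf U}_i'\hat g_{it}\hat g_{it}'\hat{\mathsf U}_i,$$

$$\hat\Xi_{it}=\hat{\mathsf V}_t\hat A_i^{-1}\hat\Omega_i\hat A_i^{-1}\hat{\mathsf V}_t'+\hat{\mathsf U}_i\hat B_t^{-1}\hat\Upsilon_t\hat B_t^{-1}\hat{\mathsf U}_i' .$$

**Theorem 3.4.** *Let Assumptions 1–4 hold and $N,T\to\infty$. Consider any nonrandom sequence of indices $(i,t)$ and unit vectors $c$.*

*(i) If $c'\Xi_{it}c\ge\eta^2/\Lambda$, then $c'\hat\Xi_{it}c/c'\Xi_{it}c\to1$ in probability, and*

$$\frac{c'(\hat\theta_{it}-\theta_{it})}{(c'\hat\Xi_{it}c)^{1/2}}\rightsquigarrow\mathcal N(0,1).$$

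*(ii) If $r\le\Lambda^{-c_0}\eta_T$ and $\mathrm{Var}(c'\beta_i^*)\ge\eta_T^2/\Lambda$, then $c'(Q^{-1}\hat u_i-\Sigma u_i)/\mathrm{Var}(c'\beta_i^*)^{1/2}\rightsquigarrow\mathcal N(0,1)$.*

*(iii) If $r\le\Lambda^{-c_0}\eta_N$ and $\mathrm{Var}(c'\gamma_t^*)\ge\eta_N^2/\Lambda$, then $c'\Sigma(Q'\hat v_t-v_t)/\mathrm{Var}(c'\gamma_t^*)^{1/2}\rightsquigarrow\mathcal N(0,1)$.*

**Remark 2.** These results improve on WSZ even in the setting of Example 1.

- They cover the intercept, and so the conditional quantile at any given regressor value.
- The entries are normal whenever $n$ exceeds a power of $\log(NT)$, with remainder $\tilde O(n^{-3/4})$. Assumption 1(ix) of WSZ requires at least $N=o(T^{3/2})$ and $T=o(N^2)$.
- The factors are normal for $N\le T^2/\Lambda^C$. For the loadings, our range $T\le N^2/\Lambda^C$ agrees with their upper limit up to the power of $\Lambda$.
- Suppose that $p=1$, that $\mathrm{Var}(X_{1,it})=\sigma_e^2$, and that the errors are i.i.d. with density $f$ and independent of the regressors. The asymptotic slope variance of WSZ is
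$$\frac{\tau(1-\tau)}{f(0)^2\sigma_e^2}\Big(\frac{|v_{t,1}|^2}T+\frac{3|u_{i,1}|^2}N\Big).$$
Since $\mathbb E[x_{it}x_{it}']\succeq\mathrm{diag}(0,\sigma_e^2)$, ours is at most this expression with 3 replaced by 1.

**Remark 3.** Assumption 9(i) of WSZ is $\mathbb E[f_{it}e_{it}]=0$. Here $e_{it}$ is the idiosyncratic part of the regressors and $f_{it}$ is the conditional density at the quantile. Suppose that their model holds near $\tau$ with differentiable coefficients, and that $e_{it}$ has mean zero and nonsingular variance given $\mathscr D$.

Differentiating the quantile restriction gives $f_{it}\,x_{it}'\partial_\tau\theta_{it}=1$. Multiplying by $e_{it}$ and taking expectations gives

$$\mathbb E[f_{it}e_{it}e_{it}']\,\partial_\tau(\Theta_{1,it},\dots,\Theta_{p,it})'=0 .$$

So the slopes have zero derivative in $\tau$. This excludes location-scale models in which a regressor affects the scale. Theorems 3.3 and 3.4 cover such models.

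## 4 Sharpness of the Rate Condition

**Theorem 4.1.** *Let $\tau\le1/2$ and $\kappa,s\in(0,1]$. For large $N,T$ there is a finite family $\mathcal P$ of models with $p=1$ and independent cells, satisfying Assumptions 1–3 with $\zeta=0$ and $\Lambda=\log(NT)$, such that the following hold.*

*(i) Let $N=T$ and $n\tau\kappa s^2=1$. The oracle standard error of the slope $\Theta_{1,11}$ is of order $\eta$. Suppose that statistics $\hat\theta$ and $\hat\varsigma>0$ satisfy $(\hat\theta-\Theta_{1,11})/\hat\varsigma\rightsquigarrow\mathcal N(0,1)$ uniformly over $\mathcal P$. Then $\max_{P\in\mathcal P}P(\hat\varsigma>C\eta)\to1$ for every $C$.*

*(ii) For any ratio $N/T$, if $s=1$ and $n\tau\kappa=O(1)$, then no estimator of $\Theta_{1,11}$ is uniformly consistent over $\mathcal P$.*

**Remark 4.** Statement (i) holds along the whole boundary $n\tau\kappa s^2=1$. Thus (3.1) is sharp, up to the power of the logarithm, jointly in the quantile index, the observation rate and the factor strength. We do not claim sharpness in $s$ when $N$ and $T$ have different orders.

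## 5 Conclusion

Oracle inference on the intercept and slopes of a low-rank panel quantile regression needs no factor model for the regressors. It remains valid at tail quantiles, with weak factors and with sparse observation, up to a boundary that is sharp within logarithms when $N=T$.

The results are asymptotic, and we have not optimized the powers of $\Lambda$ or the number of folds. Tail inference uses a ceiling, which requires the lower tails of different cells to be comparable.

# Appendix

Section A proves the theorems, using the lemmas in Section B. We first fix notation for both sections.

For $\delta\in\mathbb R^{p+1}$ and $h\ge0$, put

$$\varphi_{it}(\delta)=\pi^{-1}x_{it}\big(\tau-\mathbf 1\{Y_{it}\le x_{it}'(\theta_{it}+\delta)\wedge\bar y\}\big),\qquad\bar\varphi_{it}(\delta)=\mathbb E\varphi_{it}(\delta),$$

$$\omega_{it}=\pi^{-1}|x_{it}|(\tau+\mathbf 1\{Y_{it}\le\bar y\}),\qquad \chi_{it}(\delta,h)=\pi^{-1}|x_{it}|\mathbf 1\{Y_{it}\le\bar y,\ |\epsilon_{it}-x_{it}'\delta|\le\Lambda h\}.$$

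By Assumption 2, $|\bar\varphi_{it}(0)|\le\zeta$ and, for all arguments,

$$|\varphi_{it}(\delta)|\le\omega_{it}\lesssim1/\pi,\qquad\mathbb E\omega_{it}\lesssim1,\qquad\mathbb E\chi_{it}(\delta,h)\lesssim h,\tag{A.1}$$

$$|\varphi_{it}(\delta_1)-\varphi_{it}(\delta_2)|\le\chi_{it}(\delta_2,h)\quad\text{if }|\delta_1-\delta_2|\le h,\tag{A.2}$$

$$|\bar\varphi_{it}(\delta_1)-\bar\varphi_{it}(\delta_2)+H_{it}(\delta_1-\delta_2)|\lesssim(|\delta_1|+|\delta_2|)\,|\delta_1-\delta_2|.\tag{A.3}$$

For (A.3), extend $f_{it}$ by zero above $\bar y$. The Lipschitz bound in Assumption 2(ii) then holds for all $z$, with constant $\Lambda^2\tau$. In (A.2), $-\varphi_{it}(\delta_1)$ may be replaced by any subgradient of $\pi^{-1}\rho(Y_{it},x_{it}'(\theta_{it}+\cdot))$ at $\delta_1$.

Assumption 4 gives $n^{-1/2}\le\eta\le\eta/s\le\Lambda^{-c_0}$ and $\Lambda,\,1/\pi,\,1/s,\,1/r\le n$. All variables whose means we take are bounded by a power of $NT$. The complement of a w.o.p. event therefore contributes negligibly to these means.

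Hoeffding's inequality holds for sampling without replacement (Hoeffding, 1963, Section 6). So, w.o.p., every fold or half $I$ satisfies

$$|I|^{-1}\sum_{i\in I}\mathsf U_i'\mathsf U_i=I_K+\tilde O(N^{-1/2}).\tag{A.4}$$

We condition on such a partition. The eigenvalues of $B_{I,t}=|I|^{-1}\sum_{i\in I}\mathsf U_i'H_{it}\mathsf U_i$ then lie in $[1/(2\Lambda),2\Lambda]$.

For a basis $W$, write $D=D(W)$, $Q=W'V/T$ and

$$\check V=WQ=V-D\Sigma^{-1}.$$

Call $W$ *admissible* if $\|W\|_\infty\lesssim1$ and $\|D\|_2\lesssim\eta$. In that case $Q'Q=\check V'\check V/T=I+\tilde O(\eta^2/s^2)$. Any basis with $\|D\|_\infty\lesssim\eta$ is admissible.

We parametrize the row regression by

$$\dot u_i(W)=Q\Sigma\check u_i,\qquad\check u_i=u_i+\Sigma^{-1}\beta_i .\tag{A.5}$$

Its error in cell $(i,t)$ is $\check{\mathsf V}_t\beta_i-\mathsf U_iD_t$. Finally, define

$$\mathcal A_iD=A_i^{-1}\frac1T\sum_t\mathsf V_t'H_{it}\mathsf U_iD_t,\qquad L_{I,t}(\gamma)=\frac1{\pi|I|}\sum_{i\in I}\rho\big(Y_{it},x_{it}'\check{\mathsf U}_i(\Sigma v_t+\gamma)\big).$$

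## A Proofs of the Main Results

### A.1 Proof of Theorem 3.1

**Statement (i).** Restrict all matrices and sums to $I_*\times\{1,\dots,T\}$. For $\Delta=(\Delta_j)$ with cells $\delta_{it}$, let $\|\Delta\|_*=\sum_j\|\Delta_j\|_*$ and $\|\Delta\|_F^2=\sum|\delta_{it}|^2$. Let $l_{it}(\delta)$ be the loss at $\theta_{it}+\delta$ minus the loss at $\theta_{it}$. We first show that, w.o.p.,

$$\Big|\sum(l_{it}-\mathbb El_{it})(\delta_{it})\Big|\le\frac\nu2(\|\Delta\|_*+1)\quad\text{whenever }\max|\delta_{it}|\le1/\Lambda.\tag{A.6}$$

With $z=x_{it}'\delta\in[-1,1]$,

$$l_{it}(\delta)=-\tau z+\mathbf 1\{Y_{it}\le\bar y\}\big[(z-\epsilon_{it})^+-(-\epsilon_{it})^+\big].$$

This is Lipschitz in $z$ with constant $w_{it}=\tau+\mathbf 1\{Y_{it}\le\bar y\}$. It is unchanged if $\epsilon_{it}$ is clipped to $[-1,1]$.

Round $x_{it}$ and the clipped error toward zero, to multiples of $(NT)^{-2}$, and keep the indicator. The sum and its mean change by at most 1, and each cell now takes at most $e^{4\Lambda^2}$ values. Split the periods into residue classes modulo $\lceil\Lambda^4\rceil$. By Lemma B.1, we may treat the cells in one class as independent.

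Let $k=\lceil\Lambda^2\rceil$, and let $\varsigma_{it}$ be independent random signs. Apply symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). They bound the $L^k$ norm of the supremum of the centered class sum by four times that of $\sup|\sum\varsigma_{it}w_{it}x_{it}'\delta_{it}|$. On $\{\|\Delta\|_*\le R\}$, the latter supremum is at most $R\max_j\|(\varsigma_{it}w_{it}X_{j,it})\|$.

These matrices have independent centered entries, with bound $b\lesssim1$ and variances at most $v\lesssim\pi$. By Tropp (2012, Theorem 1.6), each norm exceeds $z$ with probability at most

$$(N+T)\exp\{-z^2/(2v(N\vee T)+2bz/3)\}.$$

The $L^k$ norm is therefore $\tilde O(R\sqrt{\pi(N+T)})$. Apply Markov's inequality and take a union over the classes and over dyadic $R\in[1,2NT]$. This proves (A.6) for large $c_1$.

Next, (A.3) gives, for some absolute $C\ge1$,

$$\mathbb El_{it}(\delta)=-\pi\int_0^1\bar\varphi_{it}(z\delta)'\delta\,dz\ge\pi\Big(\frac{|\delta|^2}{4\Lambda}-\zeta|\delta|\Big)\quad\text{if }|\delta|\le\Lambda^{-C}.$$

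Put $\Delta=\Lambda^{-C-2}(\tilde\Theta-\Theta)$, whose cells lie in this range. By convexity, the penalized objective at $\Theta+\Delta$ is no larger than at $\Theta$.

We use the decomposition of Negahban and Wainwright (2011). Let $\Delta_j^\perp$ be $\Delta_j$ projected off both singular spaces of $\Theta_j$. Then $\Delta_j^\parallel=\Delta_j-\Delta_j^\perp$ has rank at most $2K_j$, and

$$\|\Theta+\Delta\|_*\ge\|\Theta\|_*+\|\Delta^\perp\|_*-\|\Delta^\parallel\|_* .$$

Combining these facts with (A.6) gives

$$\frac{\pi}{4\Lambda}\|\Delta\|_F^2\le\frac\nu2+\Big(\frac{3\nu}2\sqrt{2K}+\pi\zeta\sqrt{NT}\Big)\|\Delta\|_F .$$

Since $1\le\nu/\pi\lesssim\eta\sqrt{NT}$ and $\zeta\le\eta$, statement (i) follows. Its exponent does not involve $c_2$.

**Statement (ii).** By (A.4), the nonzero singular values of $\Theta_j/\sqrt{|I_*|T}$ are at least $s/2$. The claim follows from (i) and Weyl's inequality, on choosing $c_2$ and then $c_0$ large.

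**Statement (iii).** Let $z_l$ be a retained right singular vector of $\tilde\Theta_j$, of length $\sqrt T$, with normalized singular value $\tilde\sigma_l\ge s/4$. Since $\Theta_jP_{V_j}^\perp=0$, statement (i) gives $|P_{V_j}^\perp z_l|\lesssim\sqrt T\eta/\tilde\sigma_l$. The entries of $P_{V_j}z_l$ lie in $[-\Lambda,\Lambda]$, so clipping moves $z_l$ by at most $|P_{V_j}^\perp z_l|$.

Replace each $z_l$ by its clipped version in the rank-$K_j$ truncation of $\tilde\Theta_j$. The result is within $\tilde O(\eta\sqrt{NT})$ of $\Theta_j$ in Frobenius norm, and its rows lie in the span of $\tilde V_j$. Hence $\|\Theta_jP_{\tilde V_j}^\perp\|_F\lesssim\eta\sqrt{NT}$, and (A.4) gives $\|D(\tilde V)\|_2\lesssim\eta$.

The clipped vectors have normalized Gram matrix $I+\tilde O(\eta/s)$, so $\|\tilde V\|_\infty\lesssim1$. ∎

### A.2 Proof of Theorem 3.2

Write $D^k=D(\dot V^k)$. When analyzing a fold, we condition on the earlier folds, so the input basis is nonrandom. We use the bounded version of $\beta_i$ given by Lemma B.6.

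**The initial basis.** By Theorem 3.1, $\tilde V$ is admissible. In Step 2.1, $\gamma_t=\Sigma(Q'\dot v_t-v_t)$ minimizes $L_{I_0,t}$. Lemmas B.7 and B.4 give $\max_t|\gamma_t|\lesssim\eta$. The basis $\dot V^0$ spans the collection with rows $\Sigma v_t+\gamma_t$. So $\|D^0\|_\infty\lesssim\eta$ by Lemma B.5.

**One gradient step.** Suppose that $D=D^{k-1}$ satisfies $\|D\|_\infty\lesssim\eta$. Put

$$h_t=\frac1{|I_k|}\sum_{i\in I_k}\check{\mathsf U}_i'\varphi_{it}(\check{\mathsf V}_t\beta_i-\mathsf U_iD_t),\qquad \xi^k=h-\mathbb Eh .$$

The summands are independent, and each is bounded by $2\Lambda\omega_{it}$. Lemma B.2 gives $\|\xi^k\|_\infty\lesssim\eta$, with an exponent that does not depend on the bound for $D$.

By Lemma B.6(ii)–(iii), $\mathbb Eh=\mathcal S_kD+\tilde O(r)$ in $\|\cdot\|_\infty$, where

$$(\mathcal S_kD)_t=\frac1{|I_k|}\sum_{i\in I_k}\mathsf U_i'H_{it}(\mathsf U_iD_t-\mathsf V_t\mathcal A_iD).$$

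Multiply (2.2) on the right by $Q\Sigma$ and use (A.5). This shows that $\dot V^k$ spans

$$V\Sigma-D+\frac1{2\Lambda}\,h\,(\check U'\check U/|I_k|)^{-1}.$$

Here $\|h\|_\infty\lesssim\eta$ and $\check U'\check U/|I_k|=I+\tilde O(\eta/s)$. Lemma B.5 therefore gives

$$D^k=\mathcal L_kD^{k-1}-\frac{P_V^\perp\xi^k}{2\Lambda}+e^k,\qquad \mathcal L_k=P_V^\perp\Big(I-\frac{\mathcal S_k}{2\Lambda}\Big),\qquad\|e^k\|_\infty\lesssim r.\tag{A.7}$$

**The operators.** The operator $\mathcal S_k$ is nonrandom and symmetric, with

$$\langle F,\mathcal S_kF\rangle=\frac1{|I_k|}\sum_{i\in I_k}\min_b\frac1T\sum_t(\mathsf U_iF_t-\mathsf V_tb)'H_{it}(\mathsf U_iF_t-\mathsf V_tb).$$

If $H_{it}$ is replaced by the identity, the minimum equals $T^{-1}\sum_j|P_{V_j}^\perp F_ju_{i,j}|^2$. So (A.4) and Assumption 2(iii) give

$$(2\Lambda)^{-1}\|P_V^\perp F\|_2^2\le\langle F,\mathcal S_kF\rangle\le2\Lambda\|P_V^\perp F\|_2^2 .$$

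It follows that $\mathcal S_k=P_V^\perp\mathcal S_kP_V^\perp$, that $\mathcal L_k$ is symmetric, and that

$$\|\mathcal L_kF\|_2\le\big(1-1/(4\Lambda^2)\big)\|F\|_2 .\tag{A.8}$$

Moreover, $(\mathcal L_kF)_t=(I-B_{I_k,t}/(2\Lambda))F_t+\tilde O(\|F\|_2)$, and the matrix in parentheses has norm at most one. Thus $\|\mathcal L_kF\|_\infty\le\|F\|_\infty+\Lambda^C\|F\|_2$. Together with (A.8), this shows that every product $\Pi$ of at most $m$ of these operators satisfies

$$\|\Pi F\|_\infty\le(1+m\Lambda^C)\|F\|_\infty\lesssim\|F\|_\infty .\tag{A.9}$$

**Statement (i).** Suppose that $\|D^l\|_\infty\le\Lambda^{C_1}\eta$ for all $l<k$. If $c_0$ is large given $C_1$, then (A.7) holds up to step $k$ with $\|e^l\|_\infty\le\eta$. Unrolling (A.7) and using (A.9) gives $\|D^k\|_\infty\le\Lambda^{C_2}\eta$, where $C_2$ does not depend on $C_1$ or $k$. Taking $C_1=C_2$ closes the induction.

**Statement (ii).** Put $F^k=\mathcal L_{k+1}\cdots\mathcal L_mF$. This is nonrandom, and $\|F^k\|_\infty\lesssim1$ by (A.9). By (A.7),

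$$\langle F,D^m\rangle=\langle F^0,D^0\rangle+\sum_{k=1}^m\Big(\langle F^k,e^k\rangle-\frac{\langle P_V^\perp F^k,\xi^k\rangle}{2\Lambda}\Big).$$

By (A.8), $\|F^0\|_2\le e^{-\Lambda}\le\eta$. The first term and the terms in $e^k$ are therefore $\tilde O(r)$.

For the remaining terms, put $Z=P_V^\perp F^k$, so that $\|Z\|_\infty\lesssim1$. Then $\langle Z,\xi^k\rangle$ is the centered average over $i\in I_k$ of the independent variables

$$\check u_i'\,\frac1T\sum_t\mathsf Z_t'\varphi_{it}(\check{\mathsf V}_t\beta_i-\mathsf U_iD_t).$$

By Lemma B.3(iii), each of them is $\tilde O(\eta)$ w.o.p. Truncate them at this level and apply Lemma B.2. This gives $\langle Z,\xi^k\rangle=\tilde O(\eta/\sqrt N)=\tilde O(r)$. ∎

### A.3 Proof of Theorem 3.3

**Statement (i).** Let $D^{(a)}$ and $Q^{(a)}$ correspond to $W^{(a)}$, and take $Q=Q^{(1)}$. For $i\in J_a$, define $\beta_i$ and $\check u_i$ by (A.5) with $W=W^{(a)}$.

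Each coordinate of $\mathcal A_iD^{(a)}$ has the form $\langle F,D^{(a)}\rangle$, with $F$ nonrandom and $\|F\|_\infty\lesssim1$. By Theorem 3.2(ii), it is $\tilde O(r)$. Conditioning on the other half, Lemma B.6(ii) gives

$$\beta_i=\beta_i^*+\tilde O(\eta_T\eta^{1/2}+r),\qquad\mathbb E[\beta_i\mid W^{(a)}]=\tilde O(r).$$

The $\beta_i$, $i\in J_a$, are conditionally independent and $\tilde O(\eta)$. So Lemma B.2 gives

$$|J_a|^{-1}\sum_{i\in J_a}\mathsf U_i'H_{it}\mathsf V_t\beta_i=\tilde O(r)\quad\text{for all }t.\tag{A.10}$$

To align the halves, put $R=Q^{-1}W^{(1)\prime}D^{(2)}/T$. We have $D^{(2)}=P_{W^{(2)}}^\perp D^{(2)}$ and

$$P_{W^{(2)}}^\perp W^{(1)}=\big(D^{(2)}-P_{W^{(2)}}^\perp D^{(1)}\big)\Sigma^{-1}Q^{-1}.$$

Hence $\|R\|\lesssim\eta^2/s$. Since $W^{(2)}Q^{(2)}=V-D^{(2)}\Sigma^{-1}$, Step 3 gives

$$Q^{-1}\hat u_i=\Sigma\check u_i\quad(i\in J_1),\qquad Q^{-1}\hat u_i=(\Sigma-R)\check u_i\quad(i\in J_2).$$

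As $\Sigma\check u_i=\Sigma u_i+\beta_i$, this proves (i).

**Statement (ii).** Parametrize the final column regression by $\gamma=\Sigma(Q'v-v_t)$. Its objective, divided by $\pi N$, is

$$\frac{|J_1|}NL_{J_1,t}(\gamma)+\frac{|J_2|}NL_{J_2,t}(\gamma^\dagger),\qquad\gamma^\dagger=\gamma-R'(v_t+\Sigma^{-1}\gamma).$$

For $|\gamma|\lesssim\eta$ we have $\gamma^\dagger=\gamma+\tilde O(r)$. The Jacobian of $\gamma\mapsto\gamma^\dagger$ is $I+\tilde O(\eta^2/s^2)$.

Apply Lemma B.7 to each half, conditionally on the other, and use (A.10). Every subgradient of the objective at such a $\gamma$ equals

$$B_t\gamma-N^{-1}\sum_i\mathsf U_i'g_{it}+\tilde O(\eta_N\eta^{1/2}+r).$$

Lemma B.4 now gives (ii).

**Statement (iii).** Let $\gamma_t$ be the minimizer. For $i\in J_1$,

$$\hat\theta_{it}=\check{\mathsf U}_i(\Sigma v_t+\gamma_t)=\theta_{it}+\mathsf V_t\beta_i+\mathsf U_i\gamma_t+\tilde O(\eta^2/s).$$

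For $i\in J_2$ the same holds with $\gamma_t^\dagger=\gamma_t+\tilde O(r)$. Substituting the expansions of $\beta_i$ and $\gamma_t$ proves (iii). ∎

### A.4 Proof of Theorem 3.4

**Normal limits.** For large $c_0$, the remainders in Theorem 3.3 are negligible relative to the stated standard deviations. It suffices to treat the linear terms.

We use the inequality $|\mathrm{Cov}(Z_1,Z_2)|\le4\alpha(\ell)\sup|Z_1|\sup|Z_2|$ for real variables separated by $\ell$ periods (Ibragimov, 1962). For complex variables it holds with constant 16. Take $\ell=\lceil\Lambda^3\rceil$.

A row term is a sum of $T$ centered variables, each bounded by $\tilde O(\eta_T^2)$ and with variance $\tilde O(\eta_T^2/T)$. A sum of any $k$ of them therefore has variance $\tilde O(k\eta_T^2/T)$. Divide the periods into blocks of length $\lceil\eta^{-1/2}\rceil$, separated by gaps of length $\ell$. Then:

- the gaps contribute variance $\tilde O(\eta_T^2\eta^{1/2})$;
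- each block sum is bounded by $\tilde O(\eta_T\eta^{1/2})$;
- making the blocks independent changes the characteristic function by at most $16T\alpha(\ell)$, and changes the variance negligibly.

A column term is a sum of independent variables bounded by $\tilde O(\eta_N^2)$. After the summand of individual $i$ is removed, it is independent of row $i$.

In all three cases we are left with a sum of independent centered variables, each uniformly negligible relative to the total standard deviation. Lindeberg's theorem gives the normal limits, with $\Xi_{it}$ in place of $\hat\Xi_{it}$.

**Variance estimation.** The matrix $\hat\Xi_{it}$ is invariant under separate invertible block-diagonal transformations of $\hat u$ and $\hat v$. By Theorem 3.3, we may thus take $\hat u_i=u_i+\tilde O(\eta/s)$ and $\hat v_t=v_t+\tilde O(\eta/s)$. Also $\max|\hat\epsilon_{it}-\epsilon_{it}|\le\Lambda^C\eta$ and $h+\Lambda^C\eta<1/\Lambda$, so all indicators in $\hat\Xi_{it}$ concern values below the ceiling.

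Replacing $\hat\epsilon_{it}$ by $\epsilon_{it}$ in $\hat H_{it}$ changes it by at most

$$\frac{|x_{it}|^2}{2h\pi}\mathbf 1\big\{\big||\epsilon_{it}|-h\big|\le\Lambda^C\eta\big\}.$$

By Lemma B.2, row and column averages of this bound are $\tilde O(\eta/h)$. After the replacement, weighted averages have bias $\tilde O(h)$ and deviation $\tilde O(\eta/\sqrt h)$. Thus $\hat A_i-A_i$ and $\hat B_t-B_t$ are $\tilde O(\eta^{1/2}+\eta/s)$.

By (A.2) and Lemma B.2, $T^{-1}\sum_t|\hat g_{it}-g_{it}|\lesssim\eta$ and $T^{-1}\sum_t|g_{it}|\lesssim1$. Both scores are $\tilde O(1/\pi)$. Removing the hats therefore changes $\hat\Omega_i$ by $\tilde O(\eta_T^2\eta/s)$.

For a fixed lag $k\le\ell$, the products $\pi\mathsf V_t'g_{it}g_{i,t+k}'\mathsf V_{t+k}$ are bounded by $\tilde O(1/\pi)$ and have mean norm $\tilde O(1)$. They satisfy the mixing bound with $\Lambda^4$ in place of $\Lambda$. Lemma B.2 applies to them, and covariances at longer lags are negligible. Hence

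$$\hat\Omega_i=\mathrm{Var}\Big(T^{-1}\sum_t\mathsf V_t'g_{it}\Big)+\tilde O(\eta_T^2\eta/s).$$

The same argument, without lags, applies to $\hat\Upsilon_t$. Consequently $\|\hat\Xi_{it}-\Xi_{it}\|\lesssim\eta^2(\eta/s)^{1/2}$ w.o.p., and this bound is $o(\eta^2/\Lambda)$. ∎

### A.5 Proof of Theorem 4.1

Let each cell be observed with probability $\kappa$, and let $X_{1,it}$ be a random sign in observed cells. Let $f_0$ equal $\tau/4$ on $[-4,4]$ and $1-2\tau$ on $(4,5]$. Put $\psi(y)=\frac12\mathrm{sign}(y)\mathbf 1\{2<|y|\le4\}$.

The family is indexed by sign vectors $a\in\{\pm1\}^N$ and $b\in\{\pm1\}^T$. An observed outcome has density

$$f_0(y)\{1+s\,a_ib_tX_{1,it}\psi(y)\}.$$

On $[-2,2]$, its distribution function is $\tau+\tau(y-sa_ib_tX_{1,it})/4$. Thus $\Theta_0=0$ and $\Theta_1=s\,ab'$. Assumptions 1–3 hold with $\bar y=2$ and $H_{it}=I/4$. When $N=T$, the oracle slope variance is $32(1-\tau)\eta^2$.

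**Statement (i).** Here $s=\eta$. We use the second-moment method for spiked models, as in Perry et al. (2018).

Let $P_\pm$ be the uniform mixture over $(a,b)$ with $a_1b_1=\pm1$. Let $L_\pm$ be its likelihood ratio with respect to the model $P_0$ with density $f_0$. The likelihood ratio of $(a,b)$ is $\prod(1+a_ib_tZ_{it})$, where $Z_{it}=sX_{1,it}\psi(Y_{it})$. Under $P_0$, the $Z_{it}$ are independent with mean zero and variance $\pi s^2/4=1/(4n)$.

Let $a,b$ now be uniform sign vectors, with normalized sums $S_a=n^{-1/2}\sum_i a_i$ and $S_b=n^{-1/2}\sum_t b_t$. Then

$$\mathbb E_0(L_+-L_-)^2=4\,\mathbb E\Big[a_1b_1\prod_{i,t}\Big(1+\frac{a_ib_t}{4n}\Big)\Big]\le\frac4n\,\mathbb E\big[|S_aS_b|e^{S_aS_b/4}\big]\le\frac5n .$$

The first inequality uses exchangeability and $1+z\le e^z$. The second uses Cauchy–Schwarz and $\mathbb Ee^{S_aS_b/2}\le\mathbb Ee^{S_b^2/8}\le(3/4)^{-1/2}$. So the total variation distance between $P_+$ and $P_-$ tends to zero.

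It follows that both $t_+=(\hat\theta-s)/\hat\varsigma$ and $t_-=(\hat\theta+s)/\hat\varsigma$ converge to $\mathcal N(0,1)$ under $P_+$. The nonnegative variable $\arctan t_--\arctan t_+$ thus has mean tending to zero. By tightness, $t_--t_+=2\eta/\hat\varsigma\to0$ in $P_+$-probability. Since $P_+$ is a mixture over $\mathcal P$, this proves (i).

**Statement (ii).** Suppose that $n=T$. Changing the sign of $a_1$ changes $\Theta_{1,11}$ by 2. The two laws coincide on the event that no observed outcome in row 1 has $2<|Y|\le4$. This event has probability $(1-\pi)^T\ge e^{-2\pi T}$, which is bounded away from zero. If $n=N$, change the sign of $b_1$ instead. ∎

## B Some Technical Lemmas

### B.1 Concentration and Deterministic Bounds

**Lemma B.1.** *Let $Z_1,\dots,Z_M$ each take at most $J$ values. Suppose that the strong mixing coefficient between $Z_k$ and $(Z_1,\dots,Z_{k-1})$ is at most $\alpha_0$ for every $k$. Then their joint law is within $MJ\alpha_0$, in total variation, of the product of the marginals.*

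**Proof.** Split any event according to the value of $Z_k$. This shows that the law of $((Z_1,\dots,Z_{k-1}),Z_k)$ is within $J\alpha_0$ of the product of its two marginals. Sum over $k$. ∎

**Lemma B.2.** *Let $Z_1,\dots,Z_M$, with $M\le NT$, satisfy the mixing bound of Assumption 1. Suppose that $|Z_k|\le b$ and $M^{-1}\sum\mathbb E|Z_k|\le a$. With probability at least $1-e^{-\Lambda^3}$,*

$$\Big|M^{-1}\sum(Z_k-\mathbb EZ_k)\Big|\lesssim\sqrt{ab/M}+b/M .$$

**Proof.** Round each $Z_k$ toward zero to a multiple of $b/M$. This changes the centered average by at most $2b/M$. Split the indices into residue classes modulo $\lceil\Lambda^5\rceil$. By Lemma B.1, each class is within $3M^2\Lambda e^{-\Lambda^4}$ of an independent sequence. Apply Bernstein's inequality to each class, with failure probability $2e^{-\Lambda^4}$, and add the bounds. ∎

**Lemma B.3.** *Let $k=1,\dots,M$ index cells in one row or one column, with $\eta_M=(\pi M)^{-1/2}\lesssim\eta$. Let $\Phi_k,\Psi_k$ be nonrandom $(p+1)\times K$ matrices of norm $\tilde O(1)$. Let $d_k$ be nonrandom with $M^{-1}\sum|d_k|^2\lesssim\eta^2$. Put*

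$$S(b)=M^{-1}\sum\Psi_k'\varphi_k(\Phi_kb+d_k),\qquad A=M^{-1}\sum\Psi_k'H_k\Phi_k .$$

*Then w.o.p., for all $b,b_1,b_2$ in the unit ball and all $h\in[0,1]$:*

*(i) $M^{-1}\sum\chi_k(\Phi_kb+d_k,h)\lesssim h+\eta_M^2$;*

*(ii) $|S(b_1)-S(b_2)+A(b_1-b_2)|\lesssim(|b_1|+|b_2|+\eta)|b_1-b_2|+\eta_M|b_1-b_2|^{1/2}+\eta_M^2$;*

*(iii) if $|b|\lesssim\eta$, then $S(b)=\tilde O(\eta)$ and*

$$S(b)=M^{-1}\sum\Psi_k'\{g_k-H_k(\Phi_kb+d_k)\}+\tilde O(\eta_M\eta^{1/2}+r).$$

**Proof.** Consider variables bounded by $\tilde O(1/\pi)$ whose average absolute mean is $\tilde O(a)$. By Lemma B.2, their centered average is $\tilde O(\eta_M\sqrt a+\eta_M^2)$. Take a $1/M$-net of the unit ball with at most $(3M)^K\le e^{2\Lambda^2}$ points. A union bound over pairs of net points is then allowed.

For (i), use $a=h$ at net points and at multiples $h$ of $1/M$ in $[0,2]$. The bound extends to all $(b,h)$, because moving $b$ to the net requires increasing $h$ by only $\tilde O(1/M)$.

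For (ii) on the net, use $a=|b_1-b_2|$ for the centered part and (A.3) for the mean. By (A.2) and (i), moving to the net changes $S$ by $\tilde O(\eta_M^2)$.

For (iii) at $b=0$, apply the same argument to $\varphi_k(d_k)-\varphi_k(0)$, with $a=\eta$. Note that $\varphi_k(0)=g_k+\bar\varphi_k(0)$ and that $M^{-1}\sum\Psi_k'g_k=\tilde O(\eta_M)$. The general case follows from (ii). ∎

**Lemma B.4.** *Let $L$ be a finite convex function on $\mathbb R^K$, and let $A\succeq aI$ with $a>0$. Suppose that every subgradient of $L$ at $b$ is within $e$ of $Ab-z$ whenever $|b|\le\varrho$, and that $|z|+e<a\varrho$. Then $L$ has a minimizer, and every minimizer satisfies $|b|<\varrho$ and $|b-A^{-1}z|\le e/a$.*

**Proof.** On the sphere $|b|=\varrho$, every subgradient has positive inner product with $b$. By convexity, the minimum is attained, and only inside the ball. At a minimizer, zero is a subgradient. ∎

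In our applications $a\ge1/(2\Lambda)$ and $|z|\le\Lambda^C\eta$. We take $\varrho=\Lambda^{C+2}\eta$; the error satisfies $e\le\eta$ when $c_0$ is large.

**Lemma B.5.** *If the basis $W$ spans $V\Sigma+F$ and $\|F\|_\infty\lesssim\eta$, then $\|D(W)+P_V^\perp F\|_\infty\lesssim\eta^2/s$. In particular, $\|D(W)\|_\infty\lesssim\eta$.*

**Proof.** The basis $W$ also spans $V+F\Sigma^{-1}$, whose rows are within $\tilde O(\eta/s)$ of those of $V$. So the entries of $P_W-P_V$ are $\tilde O(\eta/(sT))$, and those of $P_V$ are $\tilde O(1/T)$. The claims follow from $D(W)=-P_W^\perp F$. ∎

### B.2 Row and Column Regressions

**Lemma B.6.** *Let $W$ be nonrandom and admissible. There is a function $\beta_i$ of the data of individual $i$, always $\tilde O(\eta)$, for which (A.5) holds w.o.p. It has the following properties.*

*(i) For each $t$ there is a function $\bar\beta_{it}$ of the same data, always $\tilde O(\eta)$, with $|\bar\beta_{it}-\beta_i|\lesssim\eta^2$ w.o.p. The joint law of $\bar\beta_{it}$ and $(x_{it},Y_{it})$ is within $e^{-\Lambda^2}$, in total variation, of the product of its two marginals.*

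*Suppose in addition that $\|D\|_\infty\lesssim\eta$, and put $\delta_{it}=\check{\mathsf V}_t\beta_i-\mathsf U_iD_t$. Then:*

*(ii) $\beta_i=\beta_i^*+\mathcal A_iD+\tilde O(\eta_T\eta^{1/2}+r)$ w.o.p., and $\mathbb E\beta_i=\mathcal A_iD+\tilde O(r)$;*

*(iii) $\mathbb E[\check{\mathsf U}_i'\varphi_{it}(\delta_{it})]=-\mathsf U_i'H_{it}\mathbb E\delta_{it}+\tilde O(r)$.*

**Proof.** Apply Lemma B.3 to row $i$, with $\Phi_t=\Psi_t=\check{\mathsf V}_t$ and $d_t=-\mathsf U_iD_t$. The resulting matrix $A$ satisfies $A\succeq I/(2\Lambda)$. By (A.2) and Lemma B.3(i), every subgradient of the row objective, divided by $\pi T$, is $-S(b)+\tilde O(\eta^2)$. Lemmas B.3(iii) and B.4 then give, w.o.p.,

$$\beta_i=A^{-1}\frac1T\sum_t\check{\mathsf V}_t'(g_{it}+H_{it}\mathsf U_iD_t)+\tilde O(\eta_T\eta^{1/2}+r),\qquad|\beta_i|\lesssim\eta,\qquad|S(\beta_i)|\lesssim\eta^2.\tag{B.1}$$

Redefine $\beta_i$ as zero when its norm exceeds this bound.

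*Statement (i).* Let $\ell=\lceil\Lambda^5\rceil$. Let $S^-$ and $S^+$ be the parts of $S$ that come from periods at most $t-\ell$ and at least $t+\ell$. The omitted periods contribute $\tilde O(\ell/(\pi T))=\tilde O(\eta^2)$, uniformly in $b$.

Let $\mathrm{rd}$ round each coordinate to a multiple of $1/T$. Starting from $b_0=0$, iterate

$$b_{k+1}=b_k+A^{-1}\{\mathrm{rd}\,S^-(b_k)+\mathrm{rd}\,S^+(b_k)\}$$

for $k_0=\lceil\log_2T\rceil$ steps. Put $e_k=|b_k-\beta_i|$. By (B.1) and Lemma B.3(ii), as long as $|b_k|\le1$,

$$e_{k+1}\le\Lambda^C\{(e_k+\eta)e_k+\eta e_k^{1/2}+\eta^2\}.$$

We have $\Lambda^C\eta e_k^{1/2}\le e_k/4+\Lambda^{2C}\eta^2$. Induction therefore gives $e_k\le e_0+\eta$ and $e_{k+1}\le e_k/2+2\Lambda^{2C}\eta^2$ for large $c_0$. Hence $e_{k_0}\lesssim\eta^2$ w.o.p. Let $\bar\beta_{it}=b_{k_0}$, redefined as zero if its norm exceeds twice the bound for $\beta_i$.

Call the list of all rounded vectors the *transcript*. It determines $\bar\beta_{it}$. It has at most $4\Lambda^2$ coordinates. Each takes at most $3T^2$ values, because $|S^\pm|\le\Lambda^C/\pi\le T$. So there are at most $e^{12\Lambda^3}$ transcripts.

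A given transcript determines every iterate $b_k$. The event that it occurs is therefore an intersection $E^-\cap E^+$. Here $E^-$ states that the rounded values of $S^-$ at these fixed points are the listed ones, and $E^+$ states the same for $S^+$.

Let $E$ be any event that depends only on $(x_{it},Y_{it})$. Separate $E^-$ from $E\cap E^+$, then $E$ from $E^+$, and then $E^-$ from $E^+$. The definition of strong mixing gives

$$|\mathbb P(E^-\cap E\cap E^+)-\mathbb P(E^-\cap E^+)\mathbb P(E)|\le3\alpha(\ell).$$

Sum over transcripts, allowing $E$ to depend on the transcript. The total variation distance is at most $3\Lambda e^{12\Lambda^3-\Lambda^4}\le e^{-\Lambda^2}$.

*Statement (iii).* Define $\bar\delta_{it}$ and $\bar u_i$ like $\delta_{it}$ and $\check u_i$, with $\bar\beta_{it}$ in place of $\beta_i$. By (A.2), w.o.p.,

$$|\varphi_{it}(\delta_{it})-\varphi_{it}(\bar\delta_{it})|\le\chi_{it}(\bar\delta_{it},\Lambda^C\eta^2).$$

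The right side has mean $\tilde O(\eta^2)$, by (i) and (A.1). Replacing $\check u_i$ by $\bar u_i$ changes the expectation in (iii) by $\tilde O(\eta^2/s)\,\mathbb E\omega_{it}=\tilde O(r)$.

By (i) again, inside the expectation we may replace $\varphi_{it}(\bar\delta_{it})$ by $\bar\varphi_{it}(\bar\delta_{it})$. By (A.3), this equals $-H_{it}\bar\delta_{it}+\tilde O(r)$, which is $\tilde O(\eta)$. Since $\bar u_i-u_i=\tilde O(\eta/s)$, statement (iii) follows. The same argument gives

$$\mathbb E\varphi_{it}(\delta_{it})=-H_{it}\mathbb E\delta_{it}+\tilde O(r).\tag{B.2}$$

*Statement (ii).* We have $\|\check V-V\|_\infty\lesssim\eta/s$. Lemma B.2 gives $T^{-1}\sum_t(\check{\mathsf V}_t-\mathsf V_t)'g_{it}=\tilde O(\eta^2/s)$. So replacing $\check V$ by $V$ in (B.1), including in $A$, costs $\tilde O(r)$. This proves the first claim.

For the second, take expectations in $S(\beta_i)=\tilde O(\eta^2)$ and use (B.2). This gives

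$$A\,\mathbb E\beta_i=T^{-1}\sum_t\check{\mathsf V}_t'H_{it}\mathsf U_iD_t+\tilde O(r).$$

Replacing $\check V$ by $V$ completes the proof. ∎

**Lemma B.7.** *Let $W$ be nonrandom and admissible, and let $I$ be a fold or a half. Then w.o.p., for all $t$ and all $|\gamma|\lesssim\eta$, every subgradient of $L_{I,t}$ at $\gamma$ equals*

$$B_{I,t}\gamma-\frac1{|I|}\sum_{i\in I}\mathsf U_i'(g_{it}-H_{it}\mathsf V_t\beta_i)+\tilde O(\eta_N\eta^{1/2}+r).$$

*The average in this expression is $\tilde O(\eta)$.*

**Proof.** The error in cell $(i,t)$ is $\check{\mathsf U}_i\gamma+\mathsf V_t\beta_i$. Put $\bar u_i=u_i+\Sigma^{-1}\bar\beta_{it}$.

By Lemma B.6(i) and independence across individuals, we may treat $(\bar\beta_{it})_{i\in I}$ as independent of column $t$, at a cost of $Ne^{-\Lambda^2}$ in probability. So Lemma B.3 holds with $\Phi_i=\Psi_i=\bar{\mathsf U}_i$ and $d_i=\mathsf V_t\bar\beta_{it}$. In the same way, Lemma B.2 gives

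$$|I|^{-1}\sum_i(\bar{\mathsf U}_i-\mathsf U_i)'g_{it}=\tilde O(\eta^2/s),\qquad|I|^{-1}\sum_i\mathsf U_i'g_{it}=\tilde O(\eta),\qquad|I|^{-1}\sum_i\omega_{it}\lesssim1 .\tag{B.3}$$

Replacing $\beta_i$ by $\bar\beta_{it}$ moves each cell error by $\tilde O(\eta^2)$ and each $\check{\mathsf U}_i$ by $\tilde O(\eta^2/s)$. By (A.2), Lemma B.3(i) and (B.3), every subgradient is therefore $-S(\gamma)+\tilde O(r)$.

Expand $S(\gamma)$ by Lemma B.3(iii). Then replace $\bar{\mathsf U}_i$ by $\mathsf U_i$ and $\bar\beta_{it}$ by $\beta_i$, which costs $\tilde O(r)$ in view of (B.3). The last claim follows from (B.3) and $|\beta_i|\lesssim\eta$. ∎
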